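\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{outline}{Outline}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Optimal CUR Approximation at Sublinear Cost\\ from a Single Separating Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Go, Luan, Pan, Svadlenka, and Zhao bound the error of rank-$\rho$ CUR approximation of a matrix $M$ from a submatrix $G$ such that $\sigma_\rho(G)>\sigma_{\rho+1}(M)$. Their bound can be arbitrarily large, depending on $G$. We find its sharp form and then remove the dependence on $G$, with no further hypothesis. By reading an additional fraction $1/\gamma$ of the entries, a deterministic algorithm computes a rank-$\rho$ CUR approximation whose error is within a factor $O(\sqrt\gamma\,\log^{3/2}\gamma)$ of optimal in every unitarily invariant norm. In the spectral norm no deterministic algorithm has a smaller order, even in the power of the logarithm. The earlier bound for perturbed factor-Gaussian matrices has order $\gamma$. Under the same single hypothesis, a randomized algorithm comes within a factor $1+\eta$ of the optimal Frobenius error by reading $\mathrm{poly}(\rho/\eta)$ further rows and columns.
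\end{abstract}

\section{Introduction}

\noindent{\bf 1.1. CUR at sublinear cost: the known bounds and a question.}
A low rank approximation (\emph{LRA}) of an $m\times n$ matrix $M$ is computed at \emph{sublinear cost} if this takes far fewer than $mn$ entries and flops. Some information about $M$ is indispensable for that, because a single unread entry can be the largest one.

Fix a target rank $\rho$ and a $k\times l$ submatrix $G$, called a \emph{generator}. Let $C$ and $R$ consist of the columns and the rows of $M$ that pass through $G$. The \emph{canonical} CUR LRA has the nucleus $U=G_\rho^+$, where $G_\rho$ is the rank-$\rho$ truncated SVD of $G$. The main theorem of \cite[Thm.~6.1]{GLPSZ} gives
\begin{equation}\label{eqold}
\|M-CUR\|\le (v+1)\Big(3.3\,\frac{v+1}{1-\theta}+2\Big)\epsilon,\qquad v:=\|U\|\max\{\|C\|,\|R\|\},
\end{equation}
provided that $\epsilon\ge\sigma_{\rho+1}(M)$ and $\theta:=\epsilon\|U\|<1$. Such an $\epsilon$ exists precisely when
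\begin{equation}\label{eqsep}
\sigma_\rho(G)>\sigma_{\rho+1}(M).
\end{equation}
In that case we call $G$ \emph{separating}.

Condition (\ref{eqsep}) bounds neither $v$ nor $1/(1-\theta)$. To control them, \cite[Sec.~7]{GLPSZ} turns to small perturbations of well-conditioned \emph{factor-Gaussian} matrices. For these it obtains the error $O(\max\{m/k,n/l\})\,\epsilon$ with probability 0.6. If $C$ and $R$ hold a fraction $1/\gamma$ of the entries, this is at best $O(\gamma)\,\epsilon$. We ask what accuracy (\ref{eqsep}) \emph{alone} permits at sublinear cost.

\medskip
\noindent{\bf 1.2. The optimal deterministic error.}
We first prove (Thm.~\ref{thsharp}) that the best possible version of (\ref{eqold}) is
\begin{equation}\label{eqsharp}
\|M-CUR\|\le\frac{w^2-\theta}{1-\theta}\,\epsilon,\qquad w:=\max\{\|CU\|,\|UR\|\}\le v .
\end{equation}
No other use of $C$ and $R$ improves it in the worst case, so further progress requires further entries.

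Our main result is Thm.~\ref{thmain}. Given any $M$ and any separating generator, we read at most $mn/\gamma$ more entries and deterministically compute a CUR LRA $\bar C\bar U\bar R$ of rank at most $\rho$ such that
\begin{equation}\label{eqmain}
\|M-\bar C\bar U\bar R\|=O\big(\sqrt\gamma\,\log^{3/2}\gamma\big)\,\sigma_{\rho+1}(M).
\end{equation}
This holds for $\gamma\ge2$ as long as $\gamma\log\gamma$ is at most a small constant times $\min\{m,n\}/\rho$. The hidden constant is absolute. In particular it does not depend on $\rho$, $v$, $\theta$, or the coherence of $M$, and the algorithm needs no estimate of $\epsilon$.

Thm.~\ref{thlow} and Remark~\ref{rethr} show that this is optimal in three respects.
\begin{itemize}
\item Every deterministic algorithm with this budget has an error factor $\Omega(\sqrt\gamma\,\log^{3/2}\gamma)$.
\item Deterministic algorithms that read only complete rows and columns, as Cross-Approximation (C-A) iterations do, have an error factor $\Omega(\gamma)$. Our algorithm reads a staircase of submatrices instead.
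\item If equality is allowed in (\ref{eqsep}), no finite factor is achievable, even with randomization.
\end{itemize}

\noindent{\bf 1.3. Near-optimal LRA by means of randomization.}
Again under (\ref{eqsep}) alone, we compute a rank-$\rho$ CUR LRA whose expected Frobenius error is at most $1+\eta$ times the optimum (Thm.~\ref{thrand}). We read $O(\rho\eta^{-3}+\rho\eta^{-1/2}\log2\rho)$ additional rows and columns, however narrowly (\ref{eqsep}) holds. Both algorithms apply to the perturbed factor-Gaussian matrices of \cite{GLPSZ}, with no restriction on the condition number (Cor.~\ref{cofg}).

Like the hypothesis of (\ref{eqold}), condition (\ref{eqsep}) cannot be verified at sublinear cost. Our absolute constants are large, and we do not claim that the power $\eta^{-3}$ is optimal.

\medskip
\noindent{\bf 1.4. Related work.}
Error analysis of CUR LRA with a nucleus computed from the generator goes back to \cite{GTZ97,GT01}; see also \cite{OZ18}. Hamm and Huang \cite[Thm.~4.6]{HH21} treat the canonical nucleus under a gap condition that is stronger than (\ref{eqsep}). They replace $v^2$ by the product of the norms of the pseudo inverses of two submatrices of singular vectors. Huang \cite{H26} determines the exact first order term of the error, and Park and Nakatsukasa \cite{PN24} bound the error of oversampled and stabilized variants. All these estimates depend on the quality of the given index sets.

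Sublinear algorithms with a priori guarantees have relied on additional structure. Chiu and Demanet \cite{CD13} assume incoherence and obtain the spectral error factor $O(\sqrt{mn}/l)$ from $l$ random rows and columns; for square matrices this is $O(\gamma)$. Cortinovis and Ying \cite{CY25} allow a mixture of incoherent and sparse factors. Relative Frobenius error is attained for positive semidefinite matrices in \cite{MW17}. Closest in spirit to our setting are Osinsky's probabilistic analysis of rank-one C-A steps \cite{O17} and the randomized refinement of a sufficiently close initial LRA by Luan and Pan \cite{LP19}. We do not require the initial CUR LRA to be close, and we know of no earlier bound free of $v$ and $\theta$ under (\ref{eqsep}) alone.

We borrow several techniques. Bordering a generator with one row and one column comes from \cite{GT01}. Lemma~\ref{lehalf} combines the barrier method of \cite{BSS12} with greedy removal as in \cite{AB13}; see \cite{KO25} for related selection algorithms. Our staircase is an adaptive relative of Smolyak's sparse grids \cite{S63}. Sec.~\ref{srand} uses leverage score sampling \cite{DMM08}, block Krylov spaces (cf.\ \cite{MM15}), and the IMS localization device from the theory of Schr\"odinger operators \cite{CFKS87}.

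\medskip
\noindent{\bf 1.5. Organization of the paper.}
Sec.~\ref{sback} fixes notation. Sec.~\ref{spost} proves (\ref{eqsharp}) and the structural lemma behind both algorithms. Sec.~\ref{shalf} deals with index selection. We prove (\ref{eqmain}) in Sec.~\ref{sdet} and the matching lower bound in Sec.~\ref{slow}. Sec.~\ref{srand} covers the randomized algorithm and Sec.~\ref{sfg} factor-Gaussian inputs.

\section{Background for CUR LRA}\label{sback}

Matrices are real. We write $\|\cdot\|$, $\|\cdot\|_F$, and $|\cdot|$ for the spectral, the Frobenius, and an arbitrary unitarily invariant norm, and $\#$ for cardinality. A matrix is \emph{orthonormal} if its columns are. $A_\rho$ is a rank-$\rho$ truncated SVD of $A$, and $A_{\cI,\cJ}$ is a submatrix; a colon stands for all indices. As is customary, we charge $O(pq\min\{p,q\})$ flops for the SVD of a $p\times q$ matrix.

We use the following standard facts (see \cite{B97} for the first two and \cite{Sz06} for the third).
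\begin{itemize}
\item[(F1)] For orthonormal $P$ and $Q$ we have $\sigma_j(P^TAQ)\le\sigma_j(A)$ for all $j$. The norm $|\cdot|$ is monotone in the singular values, and $|BAB'|\le\|B\|\,|A|\,\|B'\|$.
\item[(F2)] $A_\rho$ is a best approximation of $A$ of rank at most $\rho$. Hence
$$|M-A_\rho|\le|M-A|+|A-M_\rho|\le|M-M_\rho|+2|M-A|.$$
\item[(F3)] A nonzero, possibly oblique, projector $P$ satisfies $\|I-P\|\le\|P\|$.
\end{itemize}

Throughout, $G=M_{\cI,\cJ}$ is $k\times l$, $\rho\le\min\{k,l\}$, and $\sigma_\rho(G)>0$. Let $\Lambda$ be the diagonal matrix of the $\rho$ largest singular values of $G$. Pad the associated left and right singular vectors with zeros to obtain orthonormal matrices $S\in\mathbb R^{m\times\rho}$ and $T\in\mathbb R^{n\times\rho}$. Then
\begin{equation}\label{eqST}
S^TMT=\Lambda,\qquad CUR=MT\Lambda^{-1}S^TM .
\end{equation}
Let $X$ and $Y$ be orthonormal bases of $\range[S,MT]$ and $\range[T,M^TS]$, respectively, and write
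\begin{equation}\label{eqN}
N:=(I-XX^T)M(I-YY^T).
\end{equation}
Each of $X$ and $Y$ has at most $2\rho$ columns. They are computed from the $kn+ml$ entries of $R$ and $C$ in $O(kl\min\{k,l\}+\rho(kn+ml))$ flops. We call this the \emph{initialization}. The matrix $N$ is never computed.

\section{A posteriori errors and separating generators}\label{spost}

\subsection{The sharp bound for a canonical CUR LRA}

\begin{theorem}\label{thsharp}
Let $\epsilon\ge\sigma_{\rho+1}(M)$ and $\theta=\epsilon\|U\|<1$. Then (\ref{eqsharp}) holds. For all $\rho\ge1$, $w\ge1$, and $0<\theta<1$ it turns into an equality for some matrix with $v=w$.
\end{theorem}

\begin{proof}
Let $z:=\|M-CUR\|>0$, and let $x$ and $y$ be top left and right singular vectors of $M-CUR$. By (\ref{eqST}), $S^Tx=0$ and $T^Ty=0$. Put $a^T:=x^TMT\Lambda^{-1}$ and $b:=\Lambda^{-1}S^TMy$. Then
$$A:=[S,x]^TM[T,y]=\begin{pmatrix}\Lambda&\Lambda b\\ a^T\Lambda&a^T\Lambda b+z\end{pmatrix},\qquad
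A^{-1}=\begin{pmatrix}\Lambda^{-1}+ba^T/z&-b/z\\-a^T/z&1/z\end{pmatrix}.$$
The matrix $[S,x]^TMT\Lambda^{-1}$ has norm $\sqrt{1+\|a\|^2}$, which is at most $\|CU\|$. Thus $\|a\|\le\xi:=\sqrt{w^2-1}$, and likewise $\|b\|\le\xi$.

The norm of a block matrix is at most that of any entrywise majorant of its matrix of block norms. Therefore
$$\|\epsilon A^{-1}\|\le\|K\|\quad\text{for}\quad K:=\diag(\theta,0)+\frac\epsilon z\,gg^T,\quad g:=(\xi,1)^T.$$
By (F1), $\|\epsilon A^{-1}\|\ge1$. Since $K$ is positive semidefinite, $I-K=\diag(1-\theta,1)-(\epsilon/z)gg^T$ is not positive definite. This means that $z/\epsilon\le \xi^2/(1-\theta)+1$, which is (\ref{eqsharp}).

For equality let $\epsilon=\theta$, $z=\theta(w^2-\theta)/(1-\theta)$, and
$$M=\diag(I_{\rho-1},A),\qquad A=\begin{pmatrix}1&\xi\\ \xi&\xi^2+z\end{pmatrix},$$
with the leading block $G=I_\rho$. Here $\epsilon A^{-1}$ is $K$ up to the signs of the off-diagonal entries, and $I-K$ is positive semidefinite and singular. Hence $\sigma_{\rho+1}(M)=\epsilon$, while $v=w$ and the error is $z$.
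\end{proof}

\begin{remark}
Setting $z=0$ in this example gives a matrix of rank $\rho$ with the same $C$ and $R$. A method that sees only $C$ and $R$, and whose error is bounded by a multiple of $\sigma_{\rho+1}(M)$, must return that matrix. So it also has error $z$ on the example.
\end{remark}

\subsection{What a separating generator reveals}

Although $CUR$ can be far from $M$, the factors $C$ and $R$ determine two small subspaces outside of which $M$ is as small as its optimal error.

\begin{lemma}\label{leN}
Under (\ref{eqsep}) we have $\sigma_j(N)\le\sigma_{\rho+j}(M)$ for all $j\ge1$. In particular $|N|\le|M-M_\rho|$ and $\|N\|<\sigma_\rho(G)$.
\end{lemma}

\begin{proof}
Let $X_\perp$ and $Y_\perp$ be orthonormal bases of the orthogonal complements of $\range X$ and $\range Y$. The matrices $[S,X_\perp]$ and $[T,Y_\perp]$ are orthonormal, $X_\perp^TMT=0$, and $S^TMY_\perp=0$. Hence
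$$A:=[S,X_\perp]^TM[T,Y_\perp]=\diag(\Lambda,\,X_\perp^TMY_\perp).$$
By (F1), at most $\rho$ singular values of $A$ exceed $\sigma_{\rho+1}(M)$. By (\ref{eqsep}), all $\rho$ singular values of $\Lambda$ do. So these are the largest ones, and $\sigma_j(N)=\sigma_{\rho+j}(A)\le\sigma_{\rho+j}(M)$.
\end{proof}

\section{Halving an index set}\label{shalf}

We will halve index sets repeatedly, so the loss per step must be close to $\sqrt2$. We also need a cost that is linear in the size of the set.

\begin{lemma}\label{lehalf}
Let $r\ge64d$, let $b\ge64d$ be even, and let a subspace $\mathcal Z\subset\mathbb R^r$ be given by at most $d$ spanning vectors. In $O(rbd^2)$ flops we can compute a set $\mathcal K$ of $\lceil r/2\rceil$ indices and a matrix $H$ of rank $d$, in factored form, such that
$$f=Hf_{\mathcal K}\ \text{ for all }f\in\mathcal Z,\qquad \|H\|\le\sqrt2\,\exp\big(3\sqrt{d/b}+3\sqrt{d/r}\big).$$
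Moreover, $f\mapsto Hf_{\mathcal K}$ is a nonzero projector on $\mathbb R^r$.
\end{lemma}

\begin{proof}
Enlarge $\mathcal Z$ to dimension $d$. Split the indices into groups of size $b$ and one last group whose size lies in $[\min\{b,r\},2b)$. At most one group has odd size.

Consider a group of size $s$. Let $z_1^T,\dots,z_s^T$ be the rows of an orthonormal $s\times d$ matrix whose range contains the restriction of $\mathcal Z$ to the group. Put
$$x:=\sqrt{d/s}\le\tfrac18,\qquad\phi:=\sqrt{ds},\qquad\delta:=\frac1{s-\phi},\qquad\ell_i:=1-x-i\delta .$$
For $i\le s/2$ we have
\begin{equation}\label{eqell}
\ell_i\ge1-x-\frac1{2(1-x)}\ge\frac12-2x\ge\frac12e^{-6x}.
\end{equation}
We delete $\lfloor s/2\rfloor$ vectors one by one. Let $A$ be the sum of $zz^T$ over the vectors that remain after $i$ deletions. We maintain
\begin{equation}\label{eqinv}
A\succ\ell_iI,\qquad \tr(A-\ell_iI)^{-1}\le\phi .
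\end{equation}
This holds for $i=0$, where $A=I$.

For the next step write $\ell:=\ell_{i+1}>0$, $W:=(A-\ell I)^{-1}$, and $\Delta:=\phi-\tr W$. The eigenvalues $\omega$ of $W$ satisfy $0<\omega<1/\delta$ and $\sum\omega/(1-\delta\omega)\le\phi$. It follows that $\Delta\ge\delta\tr W^2>0$. Jensen's inequality gives $\tr W\le\phi(1-\delta\tr W/d)$, that is, $\Delta\ge\delta\tr W/x$. Since $A=W^{-1}+\ell I$ and $d=x\phi$, summation over the remaining vectors yields
\begin{align*}
\sum z^T\Big(\frac{W^2}\Delta+W\Big)z&=\frac{\tr W+\ell\tr W^2}{\Delta}+d+\ell\tr W\\
&\le(x+\ell)\Big(\frac1\delta+\phi\Big)=s\big(1-(i+1)\delta\big)<s-i .
\end{align*}
Thus one of these $s-i$ vectors satisfies $z^TW^2z/\Delta+z^TWz<1$; delete it. Then $A-zz^T\succ\ell I$, and the Sherman--Morrison formula gives
$$\tr(A-zz^T-\ell I)^{-1}=\tr W+\frac{z^TW^2z}{1-z^TWz}\le\phi .$$
This restores (\ref{eqinv}). A deletion costs $O(sd^2)$ flops.

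Let $\mathcal K$ consist of the indices that remain in all groups. By (\ref{eqell}) and (\ref{eqinv}),
$$\|f_{\mathcal K}\|^2\ge\tfrac12\exp\big(-6\sqrt{d/\min\{b,r\}}\big)\|f\|^2\qquad\text{for all }f\in\mathcal Z.$$
Take $H:=Z(Z_{\mathcal K,:})^+$ for an orthonormal basis $Z$ of $\mathcal Z$.
\end{proof}

\begin{corollary}\label{cochain}
Let $d=4\rho$ and $r\ge128\rho\,2^t$. Starting with $r$ indices, apply Lemma~\ref{lehalf} successively for $j=0,\dots,t-1$, with $b=b_j:=64d\,2^{\lceil j/2\rceil}$ and with arbitrary subspaces. Then $r_j=\lceil r/2^j\rceil$ indices remain after $j$ steps, the total cost is $O(r\rho^3)$ flops, and the matrices $H_j$ satisfy
$$\|H_0\|\cdots\|H_{j-1}\|\le e^4\,2^{j/2}\qquad(0\le j\le t).$$
\end{corollary}

\begin{proof}
For $j<t$ we have $r_j\ge64d\,2^{t-1-j}$. So the lemma applies, and
$$\sum_{j<t}\big(\sqrt{d/b_j}+\sqrt{d/r_j}\big)\le\frac18\Big(\frac1{1-2^{-1/4}}+\frac1{1-2^{-1/2}}\Big)<\frac43 .$$
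Furthermore $\sum_jr_jb_jd^2=O(rd^3)$.
\end{proof}

\section{Deterministic CUR LRA from a separating generator}\label{sdet}

\subsection{An outline and the statement}

\begin{outline}
\begin{enumerate}
\item Discard the columns of $M$ in $t$ rounds, one half at a time, interpolating the discarded columns from the remaining ones.
\item In round $j$ inspect the remaining columns only in a fraction $2^{j-t}$ of the rows. Every round then reads about $mn/2^t$ entries.
\item Arrange that the error of round $j$ involves only $N$. The rows amplify it by $O(2^{(t-j)/2})$ and the columns by $O(2^{j/2})$, so every round contributes $O(2^{t/2})\,|N|$.
\item Select rows in the same way, and combine the two selections.
\end{enumerate}
\end{outline}

\begin{theorem}\label{thmain}
Let $G$ be a separating generator of $M$, and let an integer $t\ge1$ satisfy $128\rho\,2^t\le\min\{m,n\}$. A deterministic algorithm computes submatrices $\bar C$ and $\bar R$, made of $\lceil n/2^t\rceil$ columns and $\lceil m/2^t\rceil$ rows of $M$, and a nucleus $\bar U$ of rank at most $\rho$, in factored form, such that
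\begin{equation}\label{eqthmain}
|M-\bar C\bar U\bar R|\le\big(1+4\sqrt2\,e^8\,t\,2^{t/2}\big)\,|M-M_\rho|
\end{equation}
simultaneously for all unitarily invariant norms. After the initialization it reads at most $5t\,mn/2^t$ entries and uses $O(\rho\,t\,mn/2^t+(m+n)\rho^3)$ flops.
\end{theorem}

Given $\gamma\ge2$, the least $t$ with $2^t\ge5t\gamma$ satisfies $2^t=\Theta(\gamma\log\gamma)$. This choice turns (\ref{eqthmain}) into (\ref{eqmain}).

\subsection{Selection of columns}

\begin{algorithm}\label{algcol}
All halving steps use the parameters of Cor.~\ref{cochain}.
\begin{enumerate}
\item Let $\cI_0:=\{1,\dots,m\}$. For $j=0,\dots,t-1$ obtain $\cI_{j+1}\subset\cI_j$ by halving for the subspace $\range X_{\cI_j,:}$.
\item Let $\cJ_0:=\{1,\dots,n\}$. For $j=0,\dots,t-1$ read the submatrix $M_{\cI_{t-j},\cJ_j}$ and compute
$$F_j:=(X_{\cI_{t-j},:})^+M_{\cI_{t-j},\cJ_j}.$$
Obtain $\cJ_{j+1}\subset\cJ_j$ and $H_j$ by halving for the subspace $\range[Y_{\cJ_j,:},F_j^T]$, which is spanned by at most $4\rho$ vectors.
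\item Read $\bar C:=M_{:,\cJ_t}$. Output it with a factorization $(H_0\cdots H_{t-1})^T=DV^T$, in which $D$ and $V$ have $4\rho$ columns.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lecol}
The output satisfies $|M-\bar CDV^T|\le\kappa\,|N|$ for $\kappa:=\sqrt2\,e^8\,t\,2^{t/2}$.
\end{lemma}

\begin{proof}
By Cor.~\ref{cochain}, stage 1 expresses $X$ as a matrix of norm at most $e^42^{i/2}$ times $X_{\cI_i,:}$. Hence $X_{\cI_i,:}$ has full column rank and $\|(X_{\cI_i,:})^+\|\le e^42^{i/2}$. Let $B_j$ have $m$ columns, with $(X_{\cI_{t-j},:})^+$ in the positions $\cI_{t-j}$ and zeros elsewhere. Then $B_jX=I$, and so $XB_j$ is a projector. By (F3),
\begin{equation}\label{eqB}
\|I-XB_j\|\le e^42^{(t-j)/2}.
\end{equation}

Let $P_j$ be the projector $f\mapsto H_jf_{\cJ_{j+1}}$ on the vectors indexed by $\cJ_j$. Write $V_j:=H_0\cdots H_{j-1}$ and $V_0:=I$. The sum
\begin{equation}\label{eqtel}
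M-\bar CDV^T=\sum_{j=0}^{t-1}\big(M_{:,\cJ_j}V_j^T-M_{:,\cJ_{j+1}}V_{j+1}^T\big)=\sum_{j=0}^{t-1}M_{:,\cJ_j}(I-P_j)^TV_j^T
\end{equation}
telescopes. The choice of the subspace in stage 2 ensures that
$$B_jM_{:,\cJ_j}(I-P_j)^T=F_j(I-P_j)^T=0,\qquad (Y_{\cJ_j,:})^T(I-P_j)^T=0 .$$
By the first identity, multiplying the $j$th term of (\ref{eqtel}) on the left by $I-XB_j$ does not change it. Now substitute
$$M=XX^TM+(I-XX^T)MYY^T+N .$$
The factor $I-XB_j$ annihilates the first summand, and the second identity removes the second one. So the $j$th term equals
$$(I-XB_j)\,N_{:,\cJ_j}\,(I-P_j)^TV_j^T .$$
By (F3) and Cor.~\ref{cochain}, $\|V_j(I-P_j)\|\le\|H_0\|\cdots\|H_j\|\le e^42^{(j+1)/2}$. Together with (\ref{eqB}) this bounds each of the $t$ terms by $e^82^{(t+1)/2}|N|$.
\end{proof}

\subsection{Proof of Thm.~\ref{thmain}}

Apply Alg.~\ref{algcol} to $M$, and also to $M^T$ with $X$ and $Y$ interchanged. We obtain $\bar C,D,V$ and $\bar R,D',V'$. Write $\hat C:=\bar CD$, $\hat R:=D'^T\bar R$, and $\tau:=|M-M_\rho|$. Lemmas~\ref{leN} and~\ref{lecol} give
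$$|M-\hat CV^T|\le\kappa\tau,\qquad|M-V'\hat R|\le\kappa\tau .$$
Let $\Pi:=\hat R^+\hat R$ and $A:=\hat CV^T\Pi$. Then
$$M-A=(M-V'\hat R)(I-\Pi)+(M-\hat CV^T)\Pi,$$
so $|M-A|\le2\kappa\tau$. By (F2), $|M-A_\rho|\le(1+4\kappa)\tau$. The columns and rows of $A_\rho$ lie in the column space of $\hat C$ and the row space of $\hat R$, respectively. Hence $A_\rho=\bar C\bar U\bar R$ for $\bar U:=D\hat C^+A_\rho\hat R^+D'^T$. This proves (\ref{eqthmain}).

One run of Alg.~\ref{algcol} reads at most
$$\sum_{j=0}^{t}\lceil m2^{j-t}\rceil\lceil n2^{-j}\rceil\le(t+1)\Big(\frac{129}{128}\Big)^2\frac{mn}{2^t}$$
entries, and so two runs read at most $5t\,mn/2^t$. Forming the matrices $F_j$, $\hat C$, and $\hat R$ takes $O(\rho)$ flops per entry read. Halving takes $O((m+n)\rho^3)$ flops. The remaining operations act on factored matrices of rank at most $4\rho$ and take $O((m+n)\rho^2)$ flops. \qed

\section{Hard inputs: optimality of the deterministic bound}\label{slow}

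\subsection{The statement and a reduction}

\begin{theorem}\label{thlow}
Let $\rho\le\min\{m,n\}/2$ and $\gamma\ge4^7$. Suppose that a deterministic algorithm reads at most $mn/\gamma$ entries, chosen adaptively, and returns a matrix $\hat M$ of any rank. Suppose that
$$\|M-\hat M\|\le\Gamma\,\sigma_{\rho+1}(M)$$
whenever the leading $\rho\times\rho$ block $G$ of $M$ satisfies $\sigma_\rho(G)>2\sigma_{\rho+1}(M)$. Then
\begin{itemize}
\item[(i)] $\Gamma\ge\frac1{96}\sqrt\gamma\,\big(\lfloor\log_4\gamma\rfloor-6\big)^{3/2}-1$;
\item[(ii)] $\Gamma\ge\gamma/2-1$ if the algorithm reads only complete rows and columns.
\end{itemize}
\end{theorem}

In the range of Thm.~\ref{thmain}, the initialization for a $\rho\times\rho$ generator reads only $O(mn/\gamma)$ entries. Thus the two theorems determine the optimal deterministic factor to be $\Theta(\sqrt\gamma\,\log^{3/2}\gamma)$.

We use the inputs $\diag(I_{\rho-1},M')$, where $M'$ has size $p\times q$ for $p=m-\rho+1\ge m/2$ and $q=n-\rho+1\ge n/2$. Write $\one$ for a vector of ones and $\one_{\cI}$ for an indicator vector. Let $\Omega$ be the set of positions of $M'$ that the algorithm reads when $M'=\one\one^T$.

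\begin{lemma}\label{lered}
Let $K=a\one^T+\one b^T$ for two vectors $a$ and $b$, and let $F$ agree with $K$ on $\Omega$. Then $\|K-F\|\le\Gamma\|F\|$.
\end{lemma}

\begin{proof}
For $M'=\one\one^T$ the input has rank $\rho$, so the output must equal the input. The algorithm runs identically on
$$M'=\one\one^T+\delta(K-F)=(\one+\delta a)(\one+\delta b)^T-\delta F-\delta^2ab^T$$
and then has error $\delta\|K-F\|$ for $\delta>0$. For this input $\sigma_{\rho+1}(M)\le\delta\|F\|+O(\delta^2)$, while $\sigma_\rho(G)\to1$ as $\delta\to0$. So the guarantee applies for small $\delta$. Divide by $\delta$ and pass to the limit.
\end{proof}

\subsection{A matrix that is small on a given set of positions}

\begin{lemma}\label{lehard}
Let $\#\Omega\le pq/g$ and $h:=\lfloor\log_4g\rfloor-5\ge1$. There is a $p\times q$ matrix $K=a\one^T+\one b^T$ such that
$$\|K\|\ge0.4\,h\sqrt{pq},\qquad\|K_\Omega\|\le19\sqrt{pq/(gh)} .$$
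Here the subscript $\Omega$ means that the entries outside $\Omega$ are replaced by zeros.
\end{lemma}

\begin{proof}
Let $r_i$ and $c_j$ be the fractions of row $i$ and of column $j$ that lie in $\Omega$. Then $\sum r_i\le p/g$ and $\sum c_j\le q/g$. Put $\lambda:=1/(gh)$. For the $h$ scales $u=3,\dots,h+2$ define
$$\alpha_u:=4^{-u},\quad\beta_u:=\lambda4^u,\quad\cI_u:=\{i:r_i>\alpha_u\},\quad\cJ_u:=\{j:c_j>\beta_u\}.$$
Notice that $\alpha_u\beta_u=\lambda$ and $\alpha_u,\beta_u\le1/64$. Summing a geometric series for each row and each column, we obtain
$$\sum_u\Big(\alpha_u\frac{\#\cI_u}p+\beta_u\frac{\#\cJ_u}q\Big)\le\frac43\Big(\frac{\sum r_i}p+\frac{\sum c_j}q\Big)\le\frac83\,h\lambda .$$
Call a scale \emph{good} if its term is at most $6\lambda$. At least $h/2$ scales are good, and they satisfy
\begin{equation}\label{eqgood}
\#\cI_u\le6\beta_up\le p/10,\qquad\#\cJ_u\le6\alpha_uq\le q/10 .
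\end{equation}
Hereafter $u$ ranges over the good scales. Let
$$K:=\sum_u\big(\one\one^T-\one_{\cI_u}\one^T-\one\one_{\cJ_u}^T\big).$$
This matrix has the required form. Its mean entry is at least $0.4h$, which bounds $\|K\|$ from below as claimed. Next write $K=K'-K''$ for the nonnegative matrices
$$K':=\sum_u(\one-\one_{\cI_u})(\one-\one_{\cJ_u})^T,\qquad K'':=\sum_u\one_{\cI_u}\one_{\cJ_u}^T .$$

Suppose that $(i,j)\in\Omega$ and $K'_{ij}=\nu\ge1$. Then $r_i\le\alpha_u$ and $c_j\le\beta_u$ for $\nu$ distinct scales. The largest and the smallest of them give $r_ic_j\le\lambda4^{1-\nu}$, and so $\nu\le2^{\nu-1}\le\sqrt{\lambda/(r_ic_j)}$. Hence for unit vectors $x$ and $y$,
$$x^TK'_\Omega\,y\le\sqrt\lambda\,\Big(\sum_{(i,j)\in\Omega}\frac{x_i^2}{r_i}\Big)^{1/2}\Big(\sum_{(i,j)\in\Omega}\frac{y_j^2}{c_j}\Big)^{1/2}\le\sqrt{\lambda pq}.$$

Finally, $K''=\sqrt\lambda\,PQ^T$, where $P$ and $Q$ have the columns $\beta_u^{-1/2}\one_{\cI_u}$ and $\alpha_u^{-1/2}\one_{\cJ_u}$, respectively. By (\ref{eqgood}), the $(u,u')$ entry of $P^TP$ is at most
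$$6p\,\frac{\min\{\beta_u,\beta_{u'}\}}{\sqrt{\beta_u\beta_{u'}}}=6p\,2^{-|u-u'|}.$$
Its row sums are thus at most $18p$. So $\|P\|^2\le18p$, and likewise $\|Q\|^2\le18q$. By nonnegativity, $\|K''_\Omega\|\le\|K''\|\le18\sqrt{\lambda pq}$. Add the two bounds.
\end{proof}

\subsection{Proof of Thm.~\ref{thlow}}

(i) We have $\#\Omega\le mn/\gamma\le4pq/\gamma$. Apply Lemma~\ref{lehard} with $g=\gamma/4$, and then Lemma~\ref{lered} with $F=K_\Omega$. This gives
$$\Gamma+1\ge\frac{0.4}{19}\,h^{3/2}\sqrt g\ge\frac1{96}h^{3/2}\sqrt\gamma,\qquad h=\lfloor\log_4\gamma\rfloor-6 .$$

(ii) Now $\Omega$ consists of a set $\cI'$ of at most $m/\gamma\le2p/\gamma$ rows and a set $\cJ'$ of at most $2q/\gamma$ columns. Apply Lemma~\ref{lered} to
$$K=\one\one^T-\one_{\cI'}\one^T-\one\one_{\cJ'}^T,\qquad F=-\one_{\cI'}\one_{\cJ'}^T.$$
Here $\|F\|\le(2/\gamma)\sqrt{pq}$. The matrix $K-F=(\one-\one_{\cI'})(\one-\one_{\cJ'})^T$ vanishes on $\Omega$ and has norm at least $(1-2/\gamma)\sqrt{pq}$. \qed

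\begin{remark}\label{rethr}
Inequality (\ref{eqsep}) must be strict, as a variation of \cite[Example~A.1]{GLPSZ} shows. Let $\rho\le\min\{m,n\}/2$. Consider a randomized algorithm that reads at most $mn/16$ entries and achieves a finite factor $\Gamma$, with probability at least $2/3$, whenever $\sigma_\rho(G)\ge\sigma_{\rho+1}(M)$. On the input $\diag(I_\rho,0)$ some entry of the trailing block is read with probability at most $1/4$. Change it to $\Gamma+1$. Now $\sigma_\rho(G)=\sigma_{\rho+1}(M)=1$, but with probability at least $2/3-1/4>1/3$ the output is still $\diag(I_\rho,0)$. This is a contradiction.
\end{remark}

\section{Near-optimal CUR LRA in the Frobenius norm}\label{srand}

\subsection{The statement and a sampling lemma}

In this section $\tau:=\|M-M_\rho\|_F$.

\begin{theorem}\label{thrand}
Let $G$ be a separating generator of $M$, and let $0<\eta\le1$. After the initialization, a randomized algorithm reads $O(\rho\eta^{-3}+\rho\eta^{-1/2}\log2\rho)$ rows and columns and uses $(m+n)\,\mathrm{poly}(\rho/\eta)$ flops in expectation. It returns a CUR LRA of rank at most $\rho$, built on $O(\rho/\eta+\rho\log2\rho)$ rows and columns, such that
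$$\big(\mathbb E\|M-\bar C\bar U\bar R\|_F^2\big)^{1/2}\le(1+\eta)\,\tau .$$
\end{theorem}

The following form of leverage score sampling is standard (cf.\ \cite{DMM08}). We call the matrix $D$ an \emph{$\alpha$-sampler} for $Q$.

\begin{lemma}\label{lesamp}
Given an orthonormal $Q\in\mathbb R^{n\times d}$ and $\alpha>0$, we can draw $D\in\mathbb R^{n\times d}$ with $O(d\log2d+d/\alpha)$ nonzero rows such that every fixed matrix $E$ with $n$ columns satisfies
$$\mathbb E\|ED-EQ\|_F^2\le\alpha\|E_\perp\|_F^2,\qquad\mathbb E\|E-EDQ^T\|_F^2\le(1+\alpha)\|E_\perp\|_F^2,$$
where $E_\perp:=E(I-QQ^T)$.
\end{lemma}

\begin{proof}
Draw $s=\lceil8d\max\{\ln2d,1/\alpha\}\rceil$ independent indices with probabilities $\pi_j=\|Q_{j,:}\|^2/d$. Let $W$ be the sum of the matrices $e_je_j^T/(s\pi_j)$ over these draws. Then $Q^TWQ$ has mean $I$ and is a sum of independent positive semidefinite terms of norm $d/s$. By the matrix Chernoff bound \cite[Thm.~1.1]{T12}, $Q^TWQ\succeq I/2$ except with probability at most $d\,e^{-s/(8d)}\le1/2$. Repeat the draw until this event occurs, and set $D:=WQ(Q^TWQ)^{-1}$.

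Since $Q^TD=I$, we have $ED-EQ=E_\perp D$. Before conditioning, $E_\perp WQ$ is a sum of $s$ independent terms of mean zero, and so $\mathbb E\|E_\perp WQ\|_F^2\le(d/s)\|E_\perp\|_F^2$. Conditioning costs a factor of at most 2, and the inverse a factor of at most 4. This proves the first bound. The second follows because $E-EDQ^T=E_\perp-E_\perp DQ^T$ is an orthogonal decomposition.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}\label{algrand}
Let $t:=\lceil4/\sqrt\eta\,\rceil$ and $\alpha:=\eta^2/(4608(t+1))$. Every sampler uses fresh randomness, and empty blocks are skipped.
\begin{enumerate}
\item Draw $1$-samplers $D_X$ and $D_Y$ for $X$ and $Y$. Compute, in factored form,
$$M^0:=XD_X^TM+(I-XD_X^T)MD_YY^T .$$
Write $E:=M-M^0$; this matrix is not formed.
\item Let $X_0:=X$ and $Y_0:=Y$. For $j=0,\dots,t$ draw $\alpha$-samplers $D_j$ for $Y_j$ and $D'_j$ for $X_j$, and compute
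$$A_j:=M^0Y_j+ED_j,\qquad B_j:=(M^0)^TX_j+E^TD'_j .$$
If $j<t$, let $X_{j+1}$ extend $[X_0,\dots,X_j]$ to an orthonormal basis of $\range[X_0,\dots,X_j,A_j]$. Define $Y_{j+1}$ from $B_j$ in the same way.
\item With $\bar X:=[X_0,\dots,X_t]$ and $\bar Y:=[Y_0,\dots,Y_t]$, compute
$$L:=\bar X\big(\bar X^T[A_0,\dots,A_t]\big)_\rho\bar Y^T .$$
\item Draw an $(\eta/3)$-sampler $D$ for an orthonormal basis $Q$ of the row space of $L$. Then draw an $(\eta/3)$-sampler $D'$ for an orthonormal basis $P$ of $\range(MD)$. Output $PD'^TM$.
\end{enumerate}
\end{algorithm}

Every block $X_j$ and $Y_j$ has at most $2\rho$ columns. The matrix $M$ is accessed only through products with samplers, and $(t+1)/\alpha=O(\eta^{-3})$. This gives the stated cost. Since $P=MD\Theta$ for some matrix $\Theta$, the output is $M(D\Theta D'^T)M$. This is a CUR LRA of rank at most $\rho$ on the columns and rows selected by $D$ and $D'$.

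\subsection{The error of the inexact Krylov process}

Write
$$\delta^2:=\sum_{j=0}^t\big(\|A_j-MY_j\|_F^2+\|B_j-M^TX_j\|_F^2\big),\qquad h:=\frac\pi{2t}.$$
The next estimate is deterministic. It involves no spectral gap and no initial angle between subspaces.

\begin{lemma}\label{lekry}
Under (\ref{eqsep}) we have $\|M-L\|_F\le(1+h^2)\tau+4\delta$.
\end{lemma}

\begin{proof}
Complete $\bar X$ and $\bar Y$ to square orthogonal matrices by blocks $X_{t+1}$ and $Y_{t+1}$. In these bases $M$ has the blocks $M_{ij}:=X_i^TMY_j$ for $0\le i,j\le t+1$. If $i\ge j+2$, then $X_i^TA_j=0$, and so $M_{ij}=X_i^T(MY_j-A_j)$. The case $j\ge i+2$ is symmetric. Therefore
\begin{equation}\label{eqfar}
\sum_{|i-j|\ge2}\|M_{ij}\|_F^2\le\delta^2 .
\end{equation}
Let $\bar M:=(M_{ij})_{i,j\le t}$ and $N':=(M_{ij})_{i,j\ge1}$. The nonzero singular values of $N'$ are those of $N$. Since $\range S\subset\range X_0$ and $\range T\subset\range Y_0$, Lemma~\ref{leN} and (F1) give
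\begin{equation}\label{eqdom}
\sigma_\rho(\bar M)\ge\sigma_\rho(G)>\|N'\|,\qquad\|N'\|_F\le\tau .
\end{equation}

Put $\varphi_0:=0$ and $\varphi_i:=(i-1)h$ for $1\le i\le t+1$. Let $\tilde M$ have the blocks $\cos(\varphi_i-\varphi_j)M_{ij}$. Because $\sin\varphi_0=\cos\varphi_{t+1}=0$, the map of block vectors
$$(x_i)_{i=0}^{t+1}\mapsto\big((\cos\varphi_i\,x_i)_{i\le t},\ (\sin\varphi_i\,x_i)_{i\ge1}\big)$$
is an isometry. Let $J_1$ and $J_2$ be its matrices for the row and the column partition. The addition formula for the cosine gives $\tilde M=J_1^T\diag(\bar M,N')J_2$. Hence (F1) and (\ref{eqdom}) imply that
\begin{equation}\label{eqsig}
\sigma_i(\tilde M)\le\sigma_i(\bar M)\qquad(i=1,\dots,\rho).
\end{equation}

If $|i-j|\le1$, then either $\varphi_i=\varphi_j$, or else $|\varphi_i-\varphi_j|=h$ and the block $M_{ij}$ lies in $N'$. All the cosines are in $[0,1]$. So (\ref{eqfar}) and (\ref{eqdom}) yield
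$$\|M\|_F^2-\|\tilde M\|_F^2\le h^2\tau^2+\delta^2,\qquad\|M-\tilde M\|_F\le h^2\tau/2+\delta .$$
Let $L':=\bar X\bar M_\rho\bar Y^T$. By (\ref{eqsig}),
\begin{align*}
\|M-L'\|_F^2&=\|M\|_F^2-\sum_{i\le\rho}\sigma_i^2(\bar M)\le\|M\|_F^2-\|\tilde M\|_F^2+\|\tilde M-\tilde M_\rho\|_F^2\\
&\le h^2\tau^2+\delta^2+(\tau+h^2\tau/2+\delta)^2\le\big((1+h^2)\tau+2\delta\big)^2 .
\end{align*}

Finally, $A:=\bar X^T[A_0,\dots,A_t]$ satisfies $\|A-\bar M\|_F\le\delta$. By (F2), $\|\bar M-A_\rho\|_F\le\|\bar M-\bar M_\rho\|_F+2\delta$. The matrix $M-\bar X\bar M\bar Y^T$ is orthogonal to all matrices of the form $\bar XZ\bar Y^T$, and so $\|M-L\|_F\le\|M-L'\|_F+2\delta$.
\end{proof}

\subsection{Proof of Thm.~\ref{thrand}}

We have $E=(I-XD_X^T)M(I-D_YY^T)$. Apply Lemma~\ref{lesamp} once on each side, and then Lemma~\ref{leN}, to obtain
$$\mathbb E\|E\|_F^2\le4\|N\|_F^2\le4\tau^2 .$$
Next, $A_j-MY_j=ED_j-EY_j$, and similarly for $B_j$. Conditioning on the earlier draws, Lemma~\ref{lesamp} gives
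$$\mathbb E\,\delta^2\le8(t+1)\alpha\tau^2=(\eta\tau/24)^2 .$$
Since $h^2\le\eta/6$, Lemma~\ref{lekry} shows that $(\mathbb E\|M-L\|_F^2)^{1/2}\le(1+\eta/3)\tau$.

In stage 4 we have
$$\|M(I-QQ^T)\|_F\le\|M-L\|_F,\qquad\|(I-PP^T)M\|_F\le\|M-MDQ^T\|_F .$$
Two more applications of Lemma~\ref{lesamp} bound the root mean square error of the output by $(1+\eta/3)^2\tau\le(1+\eta)\tau$. \qed

\section{CUR LRA of a perturbed factor-Gaussian matrix}\label{sfg}

For the model of \cite[Sec.~7]{GLPSZ} it only remains to check (\ref{eqsep}).

\begin{corollary}\label{cofg}
Let $M=H_1\Sigma H_2+E$, where $H_1\in\mathbb R^{m\times\rho}$ and $H_2\in\mathbb R^{\rho\times n}$ are standard Gaussian and $\Sigma$ is any nonsingular $\rho\times\rho$ matrix. Fix index sets $\cI$ and $\cJ$ of sizes $k,l\ge128\rho$ such that $\mu:=\min\{m/k,n/l\}\ge2$. Let $E$, which may depend on $H_1$ and $H_2$, satisfy
$$\|E\|\le\epsilon<\sqrt{kl}\,\sigma_\rho(\Sigma)/8 .$$
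Then $G=M_{\cI,\cJ}$ is separating with probability at least $1-e^{-k/32}-e^{-l/32}$. In that event Thm.~\ref{thrand} applies. Furthermore, the algorithm of Thm.~\ref{thmain} with $t=\lfloor\log_2\mu\rfloor$ reads $O((kn+ml)\log\mu)$ entries and achieves
$$\|M-\bar C\bar U\bar R\|=O(\sqrt\mu\,\log\mu)\,\epsilon .$$
\end{corollary}

\begin{proof}
By \cite[Thm.~II.13]{DS01}, the smallest singular value of a $k\times\rho$ Gaussian matrix is below $\sqrt k-\sqrt\rho-u$ with probability at most $e^{-u^2/2}$. Take $u=\sqrt k/4$ for $(H_1)_{\cI,:}$, and argue in the same way for $(H_2)_{:,\cJ}$. With the stated probability,
$$\sigma_\rho(G)\ge\sqrt{kl}\,\sigma_\rho(\Sigma)/4-\epsilon>\epsilon\ge\sigma_{\rho+1}(M).$$
Finally, $128\rho\,2^t\le\min\{k,l\}\,\mu\le\min\{m,n\}$ and $mn/2^t\le2\max\{kn,ml\}$.
\end{proof}

\begin{remark}
In \cite[Thm.~7.2 and Remark~7.1]{GLPSZ} the matrix $\Sigma$ is well-conditioned, and the gap assumption implies that $\epsilon\le\sqrt{kl}\,\sigma_\rho(\Sigma)/(30e^2)$. The error bound there is $O(\max\{m/k,n/l\})\,\epsilon$, with probability 0.6. Cor.~\ref{cofg} nearly takes the square root of that factor, at the price of a logarithmic factor in the number of entries read.
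\end{remark}

\end{document}
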